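# The stochastic primal dual fixed point method without strong convexity: convergence and the exact last-iterate rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic primal dual fixed point method (SPDFP) of Zhu and Zhang minimizes $f_1(Bx)+f_2(x)$ with one sampled gradient of $f_2$ and one proximal step on $f_1$ per iteration. Their convergence theory requires $f_2$ to be strongly convex, and their rate also requires $B$ to have full row rank. We remove both conditions and allow any proper lower semi-continuous convex $f_1$. With step sizes $ck^{-\alpha}$, $\alpha\in(1/2,1)$, the iterates converge almost surely whenever a primal dual solution exists. The worst-case expected error of the $N$th iterate is of exact order
$$N^{-\alpha(1-\alpha)/2}+N^{1/2-\alpha}.$$
The best choice is $\alpha=(\sqrt5-1)/2$, which gives $N^{-(\sqrt5-2)/2}$, and no nonincreasing sequence of step sizes does better. For Lipschitz $f_1$, as in the generalized lasso, the method attains $\mathcal O(\log N/\sqrt N)$ under bounded variance.

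## 1. Introduction.

We consider
$$\min_{x\in\mathbb R^d}\ F(x)=f_1(Bx)+f_2(x),\qquad f_2=\frac1n\sum_{i=1}^n\phi_i, \tag{1.1}$$
where $B\in\mathbb R^{m\times d}$, $f_1$ is proper, lower semi-continuous and convex, and each $\phi_i$ is convex and differentiable. A multiple of the $\ell_1$ norm for $f_1$ gives the generalized lasso. The indicator of a closed convex set $K$ gives the constraint $Bx\in K$, so (1.1) also contains linear and conic programs.

### 1.1. Motivation.

The proximal map of $f_1\circ B$ is usually expensive. The primal dual fixed point method [2, 3] replaces it by a single warm-started dual step. Zhu and Zhang [1] combined this step with sampled gradients and step sizes $\gamma_k=ck^{-\alpha}$. For strongly convex $f_2$ they proved $\liminf_k\mathbb E\|x_k-x^*\|^2=0$, and they obtained a rate when $B$ also has full row rank.

Their last experiment satisfies neither condition, yet the method performs about as well. This raises three questions. Does the iterate of SPDFP converge on every convex problem? Is it then as accurate as that of the stochastic proximal gradient method, which solves the subproblem exactly? How should $\gamma_k$ be chosen? We answer all three.

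### 1.2. Recent work.

Without strong convexity, the almost sure convergence results for stochastic primal dual splitting in [4, 5] require the gradient errors to be summable in a suitable sense. With persistent noise, convergence and rates are known for averaged iterates [6, 7]. Last-iterate rates are known for different algorithms that add momentum [8] or regularization [9]. For exact gradients and constant steps, nonergodic rates are proved in [10].

When the proximal map of the whole nonsmooth term is available, the last iterate has the optimal rate $N^{-1/2}$, up to a logarithm that depends on the step-size rule [11–14]. Table 1 gives an overview. We know of no earlier convergence theorem or rate for the unaveraged iterate of SPDFP on general convex problems with persistent noise.

**Table 1.** Stochastic methods without strong convexity.

| Method | Output | Guarantee |
|---|---|---|
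| Primal dual, summable errors [4, 5] | last iterate | a.s. convergence |
| Primal dual, persistent noise [6, 7] | average | a.s. convergence; $\tilde{\mathcal O}(N^{-1/2})$ |
| Primal dual with momentum [8] | last iterate | $\mathcal O(N^{-1/2})$ |
| Regularized extragradient, minimax [9] | last iterate | $\mathcal O(N^{-1/5})$, unknown horizon |
| Exact proximal step [12–14] | last iterate | $\tilde{\mathcal O}(N^{-1/2})$ |
| SPDFP, best monotone steps (this paper) | last iterate | a.s. convergence; $\Theta(N^{-(\sqrt5-2)/2})$ |

The main result is the matching pair of bounds in Theorems 4.7 and 5.2, together with the optimality statement in Theorem 5.4. It shows that replacing the subproblem by one dual step costs a polynomial factor in the worst case. Theorem 4.3 shows that this loss in the exponent disappears when the multipliers are bounded.

The upper bound rests on an estimate of how fast the primal dual oscillations die out. The factor $\gamma_k/\gamma_{k-1}$ in the rescaled dual update damps only the dual variable. We show that the squared amplitude of an oscillation nevertheless shrinks in proportion to $\gamma_k$, for every convex problem. For a linear oscillator this is the classical adiabatic invariant [15]; see [16] for vanishing damping in optimization. Our proof compares the trajectory with itself at two times, a device familiar from [11, 17]. The lower bound uses the fact that, on one linear constraint, SPDFP is the Szegő recurrence for orthogonal polynomials on the unit circle.

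### 1.3. Organization of this paper.

Section 2 states the assumptions and two classical tools. Section 3 recalls the algorithm. Section 4 proves convergence and the upper bounds, and Section 5 constructs the matching examples. Proofs of the lemmas in Sections 3–5 are in the Appendix.

## 2. Preliminaries.

Fix constants $L,\sigma,R,\mu,\lambda>0$ and $\tau\ge0$. The initial point is $(x_0,v_0)$.

**Assumption 2.1.**

1. $\nabla f_2$ is $L$-Lipschitz and $\lambda\|B\|^2\le1$.
2. There is $z^*=(x^*,v^*)$ with $v^*\in\partial f_1(Bx^*)$ and $\nabla f_2(x^*)+B^Tv^*=0$. Moreover $\|x_0-x^*\|\le R$ and $\|v_0\|,\|v^*\|\le\mu/2$.
3. $\frac1n\sum_i\|\nabla\phi_i(x)-\nabla f_2(x)\|^2\le\sigma^2+\tau^2\|x-x^*\|^2$ for all $x$.

This assumption is in force throughout. It is the setting of [1, Section 4.2] with strong convexity and the rank condition deleted, and with the variance condition written pointwise. A batch of samples is treated as one component $\phi_i$.

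Let $F^*=F(x^*)$ and $\mathcal L(x,v)=f_2(x)+\langle Bx,v\rangle-f_1^*(v)$, where $f_1^*$ is the conjugate of $f_1$. Then $\mathcal L(x^*,v)\le F^*\le\mathcal L(x,v^*)$ for all $x,v$. Since $F(x_k)$ may be infinite, we use the usual restricted gap.

**Definition 2.2.** The error of a point $x$ is
$$\Phi(x)=\max_{\|v\|\le\mu}\mathcal L(x,v)-F^*=f_2(x)+\inf_y\{f_1(y)+\mu\|Bx-y\|\}-F^*\ \ge0 .$$
For a given step-size sequence, $e_N$ is the supremum of $\mathbb E\Phi(x_N)$ over all problems and initial points satisfying Assumption 2.1, with $d,m,n$ arbitrary.

If $f_1$ is $\mu$-Lipschitz, then $\Phi=F-F^*$. If $f_1$ is the indicator of $K$, then $f_2(x)-F^*\ge-\frac\mu2\operatorname{dist}(Bx,K)$. In that case $\Phi(x)$ bounds both $|f_2(x)-F^*|$ and $\frac\mu2\operatorname{dist}(Bx,K)$.

**Lemma 2.3** (Robbins and Siegmund [18]). *Let $Y_k\ge0$ be adapted and integrable, with $\mathbb E_{k-1}Y_k\le(1+a_k)Y_{k-1}+b_k$ for summable constants $a_k,b_k\ge0$. Then $Y_k$ converges almost surely to a finite limit.*

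For a polynomial $p$ of degree $k$ with real coefficients, put $p^*(z)=z^kp(1/z)$.

**Lemma 2.4** (Bernstein–Szegő; see [19, Section 1.7]). *Let $a_k\in(-1,1)$, $\varphi_0=1$ and $\varphi_{k+1}=(1-a_k^2)^{-1/2}(z\varphi_k-a_k\varphi_k^*)$. All zeros of $\varphi_k$ lie in the open unit disc. The polynomials $\varphi_0,\dots,\varphi_k$ are orthonormal on the unit circle for the measure $|\varphi_k(e^{\mathrm it})|^{-2}\,dt/2\pi$.*

## 3. Algorithms.

Let $\gamma_1\ge\gamma_2\ge\dots>0$ and set $\gamma_0=\gamma_1$. The following is Algorithm 1 of [1], with the initial point numbered $0$.

> **Algorithm 1 (SPDFP).** For $k=1,2,\dots$, draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past, and compute
> $$\begin{aligned}x_{k-1/2}&=x_{k-1}-\gamma_k\nabla\phi_{i_k}(x_{k-1}),\\ v_k&=\tfrac{\lambda}{\gamma_k}\big(I-\mathrm{Prox}_{\frac{\gamma_k}{\lambda}f_1}\big)\big(Bx_{k-1/2}+(I-\lambda BB^T)\tfrac{\gamma_k}{\lambda}v_{k-1}\big),\\ x_k&=x_{k-1/2}-\gamma_kB^Tv_k .\end{aligned}$$

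Write $z_k=(x_k,v_k)$ and $\xi_k=\nabla\phi_{i_k}(x_{k-1})-\nabla f_2(x_{k-1})$. An *exact run* uses $\nabla f_2$ in place of $\nabla\phi_{i_k}$. Put $P=\lambda^{-1}I-BB^T\succeq0$ and define the seminorms
$$\|v\|_P^2=\langle v,Pv\rangle,\qquad \|(x,v)\|_k^2=\|x\|^2+\gamma_k^2\|v\|_P^2 .$$
The second is nonincreasing in $k$.

**Lemma 3.1.** *Given $(x_{k-1/2},v_{k-1})$, the pair $z_k$ is characterized by the existence of $y_k$ with*
$$x_k=x_{k-1/2}-\gamma_kB^Tv_k,\qquad v_k\in\partial f_1(y_k),\qquad Bx_k-y_k=\gamma_kP(v_k-v_{k-1}). \tag{3.1}$$
*The map $(x_{k-1/2},v_{k-1})\mapsto z_k$ is nonexpansive for $\|\cdot\|_k$.*

*Proof.* See Appendix. ∎

## 4. Convergence analysis.

In this section $\gamma_k=ck^{-\alpha}$ with $c>0$. The letter $C$ denotes constants depending only on $c,\alpha,L,\sigma,\tau,R,\mu,\lambda$. In particular, they do not depend on the dimensions or on the small singular values of $B$. We begin with two standard estimates, both proved in the Appendix.

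**Lemma 4.1.** *If $\gamma_kL\le1/2$, then for all $x$ and $v$,*
$$\mathcal L(x_k,v_k)-\mathcal L(x,v_k)\le\frac{\|x_{k-1}-x\|^2-\|x_k-x\|^2}{2\gamma_k}+\gamma_k\|\xi_k\|^2-\langle\xi_k,x_{k-1}-x\rangle, \tag{4.1}$$
$$\mathcal L(x_k,v)-\mathcal L(x_k,v_k)\le\langle Bx_k-y_k,v-v_k\rangle\le\frac{\gamma_k}2\big(\|v_{k-1}-v\|_P^2-\|v_k-v\|_P^2\big). \tag{4.2}$$

**Lemma 4.2.** *We have*
$$\mathbb E_{k-1}\|z_k-z^*\|_k^2\le\big(1+(L^2+\tau^2)\gamma_k^2\big)\|z_{k-1}-z^*\|_{k-1}^2+\sigma^2\gamma_k^2, \tag{4.3}$$
*and $L^2$ may be omitted if $\gamma_kL\le1$. If $\alpha>1/2$, the following hold.*

*(a) $\mathbb E\|z_k-z^*\|_k^2+\mathbb E\|\xi_k\|^2\le C$ for all $k\ge1$.*

*(b) Let $\gamma_sL\le1$, and let $(\tilde z_k)_{k\ge s}$ be the exact run with $\tilde z_s=z_s$. Then $\|\tilde z_k-z^*\|_k$ is nonincreasing, and $\mathbb E\|z_k-\tilde z_k\|_k^2\le C\sum_{l=s+1}^k\gamma_l^2$.*

By convexity, $\Phi(x)\le C(1+\|x-x^*\|^2)$. In view of (4.3), it therefore suffices to prove the rates below for large $N$.

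### 4.1. Bounded multipliers.

We first treat the easier case, which covers the logistic regression experiment without the $\ell_2$ term in [1].

**Theorem 4.3.** *Let $f_1$ be $\mu$-Lipschitz. If $\alpha\in(1/2,1)$, then $\mathbb EF(x_N)-F^*\le CN^{\alpha-1}$. If $\alpha=1/2$ and $\tau=0$, then $\mathbb EF(x_N)-F^*\le C\log(N+1)/\sqrt N$.*

*Proof.* Here $\|v_k\|\le\mu$ for all $k$. Add (4.1) and (4.2) with $v\in\partial f_1(Bx_k)$, and use $\mathcal L(x,v_k)\le F(x)$. For $k\ge N/2$ and $x\in\{x^*,x_0,\dots,x_{k-1}\}$, we get
$$2\gamma_k\mathbb E[F(x_k)-F(x)]\le\mathbb E\|x_{k-1}-x\|^2-\mathbb E\|x_k-x\|^2+C\gamma_k^2. \tag{4.4}$$

We now follow Shamir and Zhang [11]. Let $\Delta_k=\mathbb EF(x_k)-F^*$ and $S_h=\frac1h\sum_{k=N-h+1}^N\gamma_k\Delta_k$. For $h\le N/2$, summing (4.4) with $x=x_{N-h}$ gives $S_h\le\gamma_{N-h}\Delta_{N-h}+C\gamma_N^2$. Hence $S_h\le S_{h+1}+C\gamma_N^2/(h+1)$, and
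$$\gamma_N\Delta_N=S_1\le S_{\lfloor N/2\rfloor}+C\gamma_N^2\log N\le\frac CN\,\mathbb E\|x_{\lceil N/2\rceil}-x^*\|^2+C\gamma_N^2\log N .$$
The last step uses (4.4) with $x=x^*$. By (4.3), the remaining expectation is at most $C$ in the first case and $C\log N$ in the second. ∎

**Remark 4.4.** For general $f_1$, Theorem 4.3 applies to the $\mu$-Lipschitz envelope of $f_1$ in Definition 2.2. For a constraint $Bx\in K$, this amounts to projecting $v_k$ onto the ball of radius $\mu$ before computing $x_k$. That changes the algorithm and requires a known bound on $\|v^*\|$. The rest of the paper concerns Algorithm 1 itself.

### 4.2. Unbounded multipliers.

**Theorem 4.5.** *If $\alpha\in(1/2,1]$, then $x_k$ converges almost surely to a solution of (1.1).*

*Proof.* Every solution $x^\sharp$ forms a primal dual solution with $v^*$, and the variance condition holds around $x^\sharp$ with other constants. By (4.3) and Lemma 2.3, $\|z_k-(x^\sharp,v^*)\|_k$ converges almost surely. By passing through a countable dense set of solutions, we find one event of probability one on which it converges for every $x^\sharp$.

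Put $u_k=\gamma_k^2\|v_k-v^*\|_P^2$ and
$$G_k=f_2(x_k)+f_1(y_k)+\langle v^*,Bx_k-y_k\rangle-F^* .$$
The subgradient inequalities at $x^*$ and $Bx^*$ give $G_k\ge0$. Since $v_k\in\partial f_1(y_k)$,
$$G_k\le\mathcal L(x_k,v_k)-\mathcal L(x^*,v_k)+\langle Bx_k-y_k,v^*-v_k\rangle .$$
Lemma 4.1 and $1-\gamma_k^2/\gamma_{k-1}^2\ge1/k$ now give, for large $k$,
$$\mathbb E\|z_k-z^*\|_k^2+2\gamma_k\mathbb EG_k+k^{-1}\mathbb Eu_{k-1}\le\mathbb E\|z_{k-1}-z^*\|_{k-1}^2+C\gamma_k^2 .$$
Thus $\sum_kk^{-1}(G_k+u_k+u_{k-1})<\infty$ almost surely.

Along a subsequence, therefore, $G_k+u_k+u_{k-1}\to0$ and $x_k\to\bar x$. By (3.1), $y_k\to B\bar x$ along it. Lower semi-continuity gives $F(\bar x)\le F^*$, so $\bar x$ is a solution. The convergent sequence $\|z_k-(\bar x,v^*)\|_k$ has a subsequence tending to zero. Hence $x_k\to\bar x$. ∎

For a rate, we must control how far the iterate moves during a window of $j$ steps. Define
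$$\Omega_k^2=\frac1{j^2}\sum_{h=1}^j(j-h)\,\|z_k-z_{k-h}\|_k^2 .$$
The next lemma is the central estimate. It says that $\Omega_k^2/\gamma_k$ is almost nonincreasing. The coefficient $1$ of the first term on the right is essential, because the estimate will be iterated.

**Lemma 4.6.** *Let $\alpha\in(0,1)$, $j\ge2$, $2j\le t<t'\le2t$ and $\gamma_jL\le1/2$. For an exact run started at time $t-j$, with $\varrho=\|z_{t-j}-z^*\|_{t-j}$,*
$$\frac{\Omega_{t'}^2}{\gamma_{t'}}\le\frac{\Omega_t^2}{\gamma_t}+\frac{C\varrho^2}{\gamma_t}\Big(\frac jt+\frac t{j^2}\Big).$$

*Proof.* See Appendix. ∎

**Theorem 4.7.** *If $\alpha\in(1/2,1)$, then for all $N\ge1$,*
$$\mathbb E\Phi(x_N)\le C\big(N^{-\alpha(1-\alpha)/2}+N^{1/2-\alpha}\big).$$

*Proof.* Take $j=\lceil N^\alpha\rceil$. We may assume $8\le j\le N/4$ and $\gamma_jL\le1/2$. Put $M_k=(\mathbb E\Omega_k^2)^{1/2}$.

*Step 1: the oscillation.* Let $2j\le t<t'\le\min\{2t,N\}$. Start an exact run $\tilde z$ from $z_{t-j}$. By Lemma 4.2, $\mathbb E\varrho^2\le C$ and $\mathbb E\|z_k-\tilde z_k\|_k^2\le Ct^{1-2\alpha}$ for $t-j\le k\le t'$.

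The quantity $M_k$ is a seminorm of the random trajectory. Its values for $z$ and $\tilde z$ thus differ by at most $Ct^{1/2-\alpha}$ at $k=t$ and $k=t'$. Apply Lemma 4.6 to $\tilde z$, take expectations and square roots, and use $t/j^2\le t^{1-2\alpha}$. This gives
$$t'^{\,\alpha/2}M_{t'}\le t^{\alpha/2}M_t+C\big(j^{1/2}t^{-(1-\alpha)/2}+t^{(1-\alpha)/2}\big).$$
Starting from $t'=N$, use this repeatedly with $t=\lceil t'/2\rceil$ until $2j\le t<4j$. At that point $M_t\le C$ by Lemma 4.2(a). Both error series are dominated by geometric series, so $N^{\alpha/2}M_N\le C(j^{\alpha/2}+N^{(1-\alpha)/2})$. That is,
$$M_N\le C\big(N^{-\alpha(1-\alpha)/2}+N^{1/2-\alpha}\big). \tag{4.5}$$

*Step 2: the error.* Let $d_l^2=\mathbb E\|z_N-z_{N-l}\|_N^2$. Then $\sum_{l\le j/2}d_l^2\le2jM_N^2$. Hence $\sum_{l\le j/2}d_l\le jM_N$, and some integer $h\in[j/4,j/2]$ has $d_h\le CM_N$.

Let $v\in\operatorname{dom}f_1^*$ with $\|v\|\le\mu$, and put $\hat z=(x^*,v)$. The random variable
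$$Z=C\big(1+\|z_N-z^*\|_N+\|z_{N-h}-z^*\|_{N-h}\big)$$
does not depend on $v$ and satisfies $\mathbb EZ^2\le C$. It bounds $\|\nabla f_2(x_N)+B^Tv\|$, $\|z_N-\hat z\|_N$ and $\|z_{N-h}-\hat z\|_{N-h}$. Therefore
$$\mathcal L(x_N,v)\le\mathcal L(x_k,v)+Z\|x_N-x_k\|,$$
$$\|z_{N-h}-\hat z\|_{N-h}^2-\|z_N-\hat z\|_N^2\le2Z\|z_N-z_{N-h}\|_N+2Z^2h/N .$$
The second inequality uses $1-\gamma_N^2/\gamma_{N-h}^2\le2h/N$.

Add (4.1) at $x^*$ to (4.2) at $v$, multiply by $\gamma_k$, and sum over $N-h<k\le N$. With $\Gamma=\sum_k\gamma_k\ge c/4$, we obtain
$$\begin{aligned}\Gamma\,\big(\mathcal L(x_N,v)-F^*\big)\le{}&Z\sum_k\gamma_k\|x_N-x_k\|+Z\|z_N-z_{N-h}\|_N+Z^2h/N\\&+\sum_k\big(\gamma_k^2\|\xi_k\|^2-\gamma_k\langle\xi_k,x_{k-1}-x^*\rangle\big).\end{aligned}$$
The right side does not involve $v$. Maximize over $v$, take expectations, and use the Cauchy–Schwarz inequality and $j\gamma_k\le C$. The result is $\mathbb E\Phi(x_N)\le C(M_N+N^{\alpha-1}+N^{-\alpha})$, and (4.5) completes the proof. ∎

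The two exponents in Theorem 4.7 agree when $\alpha^2+\alpha=1$. Put
$$\alpha_*=\frac{\sqrt5-1}2,\qquad r_*=\alpha_*-\frac12=\frac{\alpha_*(1-\alpha_*)}2=\frac{\sqrt5-2}2\approx0.118 .$$
Table 2 collects the results of this section and the next.

**Table 2.** SPDFP without strong convexity or a rank condition.

| Result | $f_1$ | Step sizes | Conclusion |
|---|---|---|---|
| Theorem 4.3 | Lipschitz | $\alpha=1/2$ (with $\tau=0$) | $\mathcal O(\log N/\sqrt N)$ |
| Theorem 4.5 | any | $\alpha\in(1/2,1]$ | a.s. convergence |
| Corollary 5.3 | any | $\alpha\in(1/2,1)$ | $e_N=\Theta(N^{-\alpha(1-\alpha)/2}+N^{1/2-\alpha})$ |
| Theorem 5.4 | any | any nonincreasing sequence | $e_N$ is not $o(N^{-r_*})$ |

## 5. Worst-case examples.

In this section $(\gamma_k)$ is any positive nonincreasing sequence. The examples combine many weak equality constraints, each of which makes one coordinate oscillate. The oscillations cancel for most of the run and come into phase at time $N$. They then push a slack variable away from its optimal value.

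### 5.1. One equality constraint.

Let $d=m=1$, $\lambda=1$, $f_2=0$ and $B=\sin\theta$ with $0\le\theta<\pi/2$. Let $f_1$ be the indicator of $\{0\}$. Algorithm 1 reads
$$v_k=\cos^2\theta\,v_{k-1}+\sin\theta\,x_{k-1}/\gamma_k,\qquad x_k=x_{k-1}-\gamma_k\sin\theta\,v_k .$$
With $\omega_k=x_k+\mathrm i\gamma_k\cos\theta\,v_k$ and $\rho_k=\gamma_k/\gamma_{k-1}$, this becomes the real-linear recursion
$$\omega_k=\cos\theta\,e^{\mathrm i\theta}\big(\operatorname{Re}\omega_{k-1}+\mathrm i\rho_k\operatorname{Im}\omega_{k-1}\big). \tag{5.1}$$
Let $\omega_k(\theta)$ be the solution with $\omega_0=1$, and put $\tilde\omega_k=\omega_k/\cos^k\theta$. The latter is a trigonometric polynomial and is thus defined for all $\theta$.

**Lemma 5.1.**

*(a) For $\theta\ge0$ and $1\le k\le N$, we have $|\tilde\omega_k-1|\le k\theta$ and $0<|\tilde\omega_k|\le(\gamma_k/\gamma_N)|\tilde\omega_N|$.*

*(b) If $1\le j\le N/2$, then $\displaystyle\int_0^{1/(8j)}|\tilde\omega_N|^{-2}d\theta\le\frac{4\pi\gamma_j}{j\gamma_N}$.*

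*(c) For every bounded interval $I$, $k\ge1$ and $\nu>0$, we have $\displaystyle\Big|\int_I\frac{\tilde\omega_k^2}{|\tilde\omega_k|^2}e^{\mathrm i\nu\theta}d\theta\Big|\le\frac2\nu$.*

*Proof.* See Appendix. ∎

### 5.2. A linearly constrained problem.

Fix $\beta\in(0,1)$. Call $N$ *regular* if $\gamma_k\le(N/k)^\beta\gamma_N$ for all $1\le k\le N$.

**Theorem 5.2.** *There is $c_0>0$ such that, for all sufficiently large regular $N$,*
$$e_N\ge c_0\Big(\gamma_N\sqrt N+\sqrt{\gamma_N/\gamma_{\lceil1/\gamma_N\rceil}}\Big).$$
*The bound is attained with $f_1$ the indicator of a polyhedral cone and with $v_0=v^*$.*

*Proof.* Suppose that $f_1$ is the indicator of a cone and that $(x_k,v_k)$ is a run with $\lambda=1$. For $\eta>0$, (3.1) shows that $(\eta x_k,\eta\sqrt\lambda v_k)$ is a run with parameter $\lambda$ for the data $\eta^2\phi_i(\cdot/\eta)$ and $B/\sqrt\lambda$. It is therefore enough to take $\lambda=1$ and to construct examples in which $\|x_0-x^*\|$, $\|v^*\|$ and the variance are bounded independently of $N$, while the Lipschitz constant of $\nabla f_2$ tends to zero.

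In this proof, $C$ and the constants in $O(\cdot)$ depend only on $\beta$. We fix a sufficiently small $\delta>0$ and then take $N$ large. Put
$$\vartheta=\delta\min\{\gamma_N,N^{-1/2}\},\qquad j=\lfloor1/(16\vartheta)\rfloor,\qquad\bar A=\sqrt{\gamma_N/\gamma_j}.$$
Then $N\vartheta^2\le\delta^2$. Regularity gives $\gamma_N\ge\gamma_1N^{-\beta}$, so $N\vartheta\to\infty$. Consequently $\max\{\sqrt N,\lceil1/\gamma_N\rceil\}\le j\le N/2$ and $N^{-1/4}\le\bar A\le1$. It suffices to bound $e_N$ below by a multiple of $\max\{\bar A,\gamma_N\sqrt N\}$.

*Step 1: the frequencies.* Let $N_0=N-\lceil3\delta N\rceil$. By regularity, $\sum_{N_0<k\le N}(1-\rho_k)\le\log(\gamma_{N_0}/\gamma_N)=O(\delta)$. For $\theta\le2\vartheta$ and $N_0\le k\le l\le N$, every solution of (5.1) therefore satisfies
$$\omega_l=e^{\mathrm i(l-k)\theta}\omega_k\,(1+O(\delta)),\qquad\gamma_k=\gamma_N(1+O(\delta)). \tag{5.2}$$
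Write $\omega_N(\theta)=|\omega_N(\theta)|e^{\mathrm i\chi(\theta)}$ and define
$$\psi(y)=\int_1^2\cos(ry)\,dr=\frac{2\sin(y/2)\cos(3y/2)}{y}.$$
Let $\operatorname{Av}$ denote the mean over $\theta\in[\vartheta,2\vartheta]$. For all integers $|\nu|\le5\delta N$,
$$\operatorname{Av}|\omega_N|^{-2}\le C\bar A^{-2},\qquad\operatorname{Av}\cos\nu\theta=\psi(\nu\vartheta)+O(\delta),\qquad\operatorname{Av}e^{\mathrm i(2\chi+\nu\theta)}=O(\delta). \tag{5.3}$$
The first relation follows from Lemma 5.1(b) and $\cos^N\theta\ge1/2$. The second holds with no error. For the third, (5.2) gives
$$e^{2\mathrm i\chi}=\frac{\tilde\omega_{N_0}^2}{|\tilde\omega_{N_0}|^2}\,e^{2\mathrm i(N-N_0)\theta}+O(\delta).$$
Since $2(N-N_0)+\nu\ge\delta N$, Lemma 5.1(c) bounds the mean by $2/(\delta N\vartheta)+O(\delta)=O(\delta)$.

The relations (5.3) involve finitely many continuous functions. They remain true, with larger constants, for the mean over a sufficiently fine uniform grid $\theta_1,\dots,\theta_Q$ in $[\vartheta,2\vartheta]$. From now on $\operatorname{Av}$ denotes this mean, and $\chi_i=\chi(\theta_i)$. We add one slow frequency $\theta_0=1/(4N)$.

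*Step 2: the uncoupled system.* Let $S=\operatorname{diag}(\sin\theta_0,\dots,\sin\theta_Q)$. Run Algorithm 1 for the constraint $Sx=0$, where $x=(x^0,x')$ and $x'=(x^1,\dots,x^Q)$. Start from
$$v_0=0,\qquad x_0^0=1,\qquad x_0^i=\pm\frac{A_0}{\sqrt Q\,|\omega_N(\theta_i)|}\quad(1\le i\le Q).$$
There are two cases.

* **Case A: $\gamma_N\sqrt N\le\bar A$.** Take the plus sign, $A=A_0=\delta^2\bar A$, and a single component equal to zero.
* **Case B: $\gamma_N\sqrt N>\bar A$.** Take the minus sign, $A=\gamma_N\sqrt N$ and $A_0=N^{-1/3}=o(A)$. Use $n=N$ components, all zero except the first. The first is the convex Huber function $\mathcal H(x')$ with $\mathcal H(0)=0$ and $\nabla\mathcal H=\Lambda\Pi$. Here $\Pi$ is the projection onto the ball of radius $2A_0$, and $\Lambda=2\sqrt N/A_0$.

In both cases $A_0\le\bar A$, so $\|x_0\|\le C$ by (5.3). In Case B we have $\|\nabla\mathcal H\|\le4\sqrt N$, so the variance is at most $16$. The mean gradient has Lipschitz constant $\Lambda/N=2N^{-1/6}$.

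In Case B we restrict attention to the following event: among the first $N$ steps, the first component is drawn exactly once, at a step $T$ with $g:=N-T+1\in[\delta N,2\delta N]$. Its probability is at least $\delta/4$.

Define
$$U_k=\gamma_Nv_k^0,\qquad W_k=\frac{2\gamma_N}{\sqrt Q}\sum_{i=1}^Qv_k^i\sin\chi_i .$$
By (3.1),
$$\gamma_k(I-S^2)(v_k-v_{k-1})=Sx_k. \tag{5.4}$$
Lemma 5.1(a) gives $x_k^0\in[1/2,1]$ for $k\le N$. Hence $0<U_k-U_{k-1}\le1/N$, and $U_k-U_{k-1}\ge1/(20N)$ for $k\ge N/2$. The same lemma gives
$$|W_k|\le CA_0,\qquad\|x'_k\|\le2A_0(N/k)^\beta \tag{5.5}$$
for $1\le k\le N$ in Case A, and for $1\le k<T$ in Case B.

We claim that
$$W_{N-h}=A\,\psi(h\vartheta)+O(\delta A) \tag{5.6}$$
for $0\le h\le\delta N$ in Case A, and for $0\le h<g$ in Case B.

In Case A, (5.2) gives $W_{N-h}=2A\operatorname{Av}[\sin\chi\sin(\chi-h\theta)]+O(\delta A)$. Since $2\sin\chi\sin(\chi-h\theta)=\cos h\theta-\cos(2\chi-h\theta)$, the claim follows from (5.3).

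In Case B, (5.2) gives $\|x'_{T-1}\|\le2A_0$. The gradient step at time $T$ thus adds to $x^i_{T-1}$ the amount
$$-\gamma_T\Lambda x^i_{T-1}=\frac{2A}{\sqrt Q}\big(\cos(\chi_i-g\theta_i)+O(\delta)\big).$$
By linearity, this increment evolves by (5.1). So $\|x_k'\|\le CA$ for $T\le k\le N$. The original oscillation contributes only $O(A_0)$ to $W_k$, and
$$\begin{aligned}W_{N-h}&=4A\operatorname{Av}\big[\sin\chi\,\cos(\chi-g\theta)\,\sin((g-h)\theta)\big]+O(\delta A)\\&=2A\operatorname{Av}\big[(\sin g\theta+\sin(2\chi-g\theta))\sin((g-h)\theta)\big]+O(\delta A)\\&=A\psi(h\vartheta)-A\psi((2g-h)\vartheta)+O(\delta A).\end{aligned}$$
The last line uses (5.3). Since $(2g-h)\vartheta\ge\delta N\vartheta\to\infty$, this proves (5.6).

Now put
$$a=\delta\vartheta\Big(1,\frac{2\sin\chi_1}{\sqrt Q},\dots,\frac{2\sin\chi_Q}{\sqrt Q}\Big),\qquad D_k=\langle a,v_k\rangle=\frac{\delta\vartheta}{\gamma_N}(U_k+W_k).$$
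Then $\|a\|\le3\delta\vartheta$, and (5.4) gives $\gamma_k|D_k-D_{k-1}|\le C\delta\vartheta(N^{-1}+\vartheta\|x_k'\|)$. Use the bounds on $\|x_k'\|$, together with $N\vartheta^2\le\delta^2$ and $A_0\ge N^{-1/2}$. We obtain
$$\sum_{k\le N}\gamma_k|D_k-D_{k-1}|\le C\delta^2A,\quad\text{and in Case B}\quad\sum_{k<T}\gamma_k|D_k-D_{k-1}|\le C\delta^2A_0. \tag{5.7}$$

*Step 3: the threshold.* Let
$$J=\lceil1/\vartheta\rceil\le\delta N/2,\qquad\ell=U_{N-J}+\tfrac34A,\qquad\kappa=\delta\vartheta\ell/\gamma_N .$$
In both cases $\ell$ is comparable to $\max\{1,\gamma_N\sqrt N\}=\delta\gamma_N/\vartheta$. Hence $\delta^2/C\le\kappa\le C\delta^2$. Also $\gamma_N(D_k-\kappa)=\delta\vartheta(U_k+W_k-\ell)$.

The function $\psi$ decreases on $[0,\pi/2]$ and satisfies $\psi\ge\cos\frac12>\frac78$ on $[0,\frac14]$. On $[1,\infty)$ it satisfies $\psi\le\frac23$, because $\cos(3y/2)<0.1$ on $[1,\pi]$ and $|\psi(y)|\le2/y$. We draw three conclusions.

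* **(i)** $D_k\le\kappa$ for $k\le N-J$. Where (5.6) applies, this follows from $\psi\le2/3$. At earlier times in Case A, $U_k\le U_{N-J}-\delta/40$ while $|W_k|\le C\delta^2$. At earlier times in Case B, $|W_k|\le CA_0=o(A)$.
* **(ii)** $\gamma_k(D_k-\kappa)\ge\delta\vartheta A/10$ for $0\le N-k\le1/(4\vartheta)$.
* **(iii)** Let $k^\circ\in[N-J,N)$ be the last index up to $N$ with $D_k\le\kappa$. Then $\sum_{k\le k^\circ}\gamma_k(D_k-\kappa)_+\le C\delta^2A$. Indeed, on $[N-J,N]$ the sequence $U_k+W_k$ is within $O(\delta A)$ of an increasing sequence. It therefore exceeds $\ell$ by at most $O(\delta A)$ before $k^\circ$.

*Step 4: the example.* Add a scalar variable $s$ and consider
$$\min_{x,s}\ \kappa s+\tfrac1N\mathcal H(x')\quad\text{subject to}\quad Sx-sa=0,\quad s/2\ge0. \tag{5.8}$$
The term $\kappa s$ is added to every component. In Case A the Huber term is absent and (5.8) is a linear program. Here
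$$B=\begin{pmatrix}S&-a\\0&1/2\end{pmatrix},\qquad\|B\|\le0.6,$$
and $f_1$ is the indicator of $\{0\}\times[0,\infty)$. The origin is a solution, with value $0$ and multiplier $(0,-2\kappa)$. Start Algorithm 1 from $(x_0,0)$ and this multiplier. Denote its iterates by $z_k$ and their slack coordinate by $s_k$.

We compare $z_k$ with $\hat z_k=((x_k,\hat s_k),(v_k,\hat w_k))$, where $(x_k,v_k)$ is the uncoupled run and
$$\hat s_k=\sum_{k^\circ<l\le k}\gamma_l(D_l-\kappa),\qquad\hat w_k=-2(\kappa-D_k)_+ .$$
Then $\hat z_0=z_0$, and $\hat s_N\ge\delta A/40$ by (ii). We check the three relations (3.1) with $\hat y_k=(0,\hat s_k/2)$.

* The inclusion holds, since $\hat s_k\ge0$, $\hat w_k\le0$ and $\hat s_k\hat w_k=0$.
* The primal equation holds for $x$. For $s$ it requires $\hat s_k-\hat s_{k-1}=\gamma_k(D_k-\kappa)_+$. Its defect is $\gamma_k(D_k-\kappa)_+$ for $k\le k^\circ$ and zero afterwards.
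* Write $\Delta$ for the increment from $k-1$ to $k$, and put $b_k=-\Delta D+\Delta\hat w/2$. The last equation requires
$$Sx_k-\hat s_ka=\gamma_k\big((I-S^2)\Delta v+b_ka\big),\qquad0=\gamma_k(\Delta\hat w-b_k/2).$$
By (5.4) and $|\Delta\hat w|\le2|\Delta D|$, its defect is at most $\|a\|\hat s_k+C\gamma_k|\Delta D|$.

Since $P\succeq0.64I$, the defects can be absorbed into the input $(x_{k-1/2},v_{k-1})$ of Lemma 3.1. The input then moves, in $\|\cdot\|_k$, by at most twice their total size. Each gradient step is a translation, except at time $T$ in Case B, where its Lipschitz constant is at most $1+\gamma_T\Lambda\le CA/A_0$. By (i) and (5.7), the defects before $T$ sum to at most $C\delta^2A_0$. Lemma 3.1, (5.7) and (iii) therefore give, in both cases,
$$|s_N-\hat s_N|\le\|z_N-\hat z_N\|_N\le C\big(\delta^2A+J\|a\|\hat s_N\big)\le C\delta\,\hat s_N .$$
For small $\delta$ we conclude that $s_N\ge\delta A/80$. The objective in (5.8) then exceeds its optimal value by at least $\kappa s_N\ge\delta^3A/C$. This happens surely in Case A and with probability at least $\delta/4$ in Case B. Since $\Phi\ge0$ always, the theorem follows. ∎

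For $\gamma_k=ck^{-\alpha}$, every $N$ is regular with $\beta=\alpha$. Combining Theorems 4.7 and 5.2 gives the exact rate.

**Corollary 5.3.** *Let $\gamma_k=ck^{-\alpha}$. For $\alpha\in(1/2,1)$,*
$$e_N=\Theta\big(N^{-\alpha(1-\alpha)/2}+N^{1/2-\alpha}\big).$$
*In particular, $e_N=\Theta(N^{-r_*})$ for $\alpha=\alpha_*$. For $\alpha\in(0,1/2]$, $e_N$ does not tend to zero.*

### 5.3. Arbitrary nonincreasing step sizes.

**Theorem 5.4.** *Every positive nonincreasing sequence $(\gamma_k)$ has $\limsup_{N\to\infty}N^{r_*}e_N>0$.*

*Proof.* Suppose that $N^{r_*}e_N\to0$. Take $\beta=0.9$ and $b=\beta-\alpha_*>0$.

We first show that there are infinitely many regular indices. Otherwise $k^\beta\gamma_k$ is bounded, and $\Gamma_N=\sum_{k\le N}\gamma_k=O(N^{0.1})$. Consider the scalar problem with $B=0$, $f_1=0$, $x_0=R$ and exact gradients. Let $f_2'(x)$ be $Lx$ clipped to $[-\epsilon,\epsilon]$, where $\epsilon=\min\{LR/4,R/(2\Gamma_N)\}$. Then $x_N\ge R/2$ and $\Phi(x_N)\ge\epsilon R/4$. This contradicts $e_N=o(N^{-r_*})$, since $r_*>0.1$.

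Write $\gamma_k=k^{-\alpha_*-a_k}$ for $k\ge2$. For large regular $N$, Theorem 5.2 gives
$$\gamma_N\sqrt N<N^{-r_*},\qquad\gamma_N\le N^{-2r_*}\gamma_j,\quad\text{where } j=\lceil1/\gamma_N\rceil. \tag{5.9}$$
The first inequality says $a_N>0$. Since $\gamma_N\ge\gamma_1N^{-\beta}$, we also have $N^{\alpha_*}\le j<N$, and $\limsup a_N\le b$ along regular indices.

For any large $k$, let $N$ be the last regular index not exceeding $k$. Then $k^\beta\gamma_k\le N^\beta\gamma_N$, and hence
$$a_k\ge\min\{a_N,b\}. \tag{5.10}$$
Thus $a_k>0$ for all large $k$. For large regular $N$ it follows that $\gamma_j\le\gamma_N^{\alpha_*}N^{-\alpha_*a_j}$. Insert this into (5.9) and use $2r_*=\alpha_*(1-\alpha_*)$. We get
$$a_N\ge\frac{\alpha_*}{1-\alpha_*}\,a_j\ge1.6\,a_j. \tag{5.11}$$

Use (5.10) at nonregular indices and (5.11) at regular ones. Strong induction shows that $a_k$ is eventually bounded below by a positive constant. So $a_\infty=\liminf a_k>0$. By (5.11), $1.6a_\infty\le\liminf a_N\le b$, where $N$ runs over regular indices. Then (5.10) gives $a_\infty\ge1.6a_\infty$, a contradiction. ∎

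**Remark 5.5.** The construction in Case A needs only $\gamma_N\sqrt N\le1$. For every $\alpha\in(1/2,1)$, the term $N^{-\alpha(1-\alpha)/2}$ is therefore attained by a linear program with exact gradients.

Case B uses one rarely drawn component with large curvature, which the assumptions of [1] allow. If every $\nabla\phi_i$ is required to be $L$-Lipschitz, Corollary 5.3 remains exact for $\alpha\ge\alpha_*$. We have not determined the rate on that smaller class for $\alpha<\alpha_*$.

## 6. Conclusions.

SPDFP converges almost surely without strong convexity or any rank condition on $B$. Its best worst-case last-iterate rate over all nonincreasing step-size sequences is $N^{-(\sqrt5-2)/2}$, attained by $\gamma_k=ck^{-(\sqrt5-1)/2}$. The customary choice $c/\sqrt k$ gives no uniform convergence at all. The loss comes from unbounded multipliers: for Lipschitz $f_1$, or after the truncation in Remark 4.4, the usual rate of stochastic gradient descent is recovered.

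As is standard for dimension-free lower bounds, the examples and their dimension depend on $N$. The exact rates in fixed dimension, and for nonmonotone or horizon-dependent step sizes, are not settled here.

## 7. Appendix.

### 7.1. Proof of Lemma 3.1.

Let $y_k$ be the output of the proximal map in Algorithm 1. The dual update is equivalent to
$$v_k\in\partial f_1(y_k),\qquad y_k+\tfrac{\gamma_k}\lambda v_k=Bx_{k-1/2}+\gamma_kPv_{k-1}.$$
Substituting $x_{k-1/2}=x_k+\gamma_kB^Tv_k$ gives (3.1), and the substitution is reversible.

Let $(p,q)$ be the difference of two inputs and $(p_+,q_+)$ the difference of the outputs. Monotonicity of $\partial f_1$ gives $\langle q_+,Bp_+-\gamma_kP(q_+-q)\rangle\ge0$. Also $\gamma_kB^Tq_+=p-p_+$. Therefore
$$\|(p_+,q_+)\|_k^2\le\langle p,p_+\rangle+\gamma_k^2\langle q,Pq_+\rangle,$$
and the Cauchy–Schwarz inequality finishes the proof. ∎

### 7.2. Proofs of Lem 4.1 and 4.2.

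Put $p=x_k-x_{k-1}=-\gamma_k(\nabla f_2(x_{k-1})+B^Tv_k+\xi_k)$. By convexity and smoothness, the left side of (4.1) is at most $\langle\nabla f_2(x_{k-1})+B^Tv_k,x_k-x\rangle+\frac L2\|p\|^2$. This equals
$$\frac{\|x_{k-1}-x\|^2-\|x_k-x\|^2}{2\gamma_k}-\langle\xi_k,x_{k-1}-x\rangle-\langle\xi_k,p\rangle-\frac{1-\gamma_kL}{2\gamma_k}\|p\|^2 .$$
The last two terms sum to at most $\gamma_k\|\xi_k\|^2$, which proves (4.1). The first inequality in (4.2) follows from $y_k\in\partial f_1^*(v_k)$. The second follows from (3.1) by expanding the squares.

For Lemma 4.2, note that $z^*$ is fixed by every exact step. Lemma 3.1 gives
$$\|z_k-z^*\|_k^2\le\big\|x_{k-1}-x^*-\gamma_k(\nabla f_2(x_{k-1})-\nabla f_2(x^*))-\gamma_k\xi_k\big\|^2+\gamma_k^2\|v_{k-1}-v^*\|_P^2 .$$
The map $I-\gamma_k\nabla f_2$ has squared Lipschitz constant at most $1+\gamma_k^2L^2$, and it is nonexpansive if $\gamma_kL\le1$. Since $\mathbb E_{k-1}\xi_k=0$, we obtain (4.3). Part (a) follows from $\sum\gamma_k^2<\infty$. The same computation for the pairs $(\tilde z_k,z^*)$ and $(z_k,\tilde z_k)$ gives (b). ∎

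### 7.3. Proof of Lemma 4.6.

All indices below lie in $[t/2,2t+1]$, so all step sizes are comparable to $\gamma_t$. As in Section 7.2, $\|z_k-z^*\|_k\le\varrho$. Put
$$H_k=\mathcal L(x_k,v_k)-F^*,\qquad X_k^h=\tfrac12\|x_k-x_{k-h}\|^2,\qquad V_k^h=\tfrac12\|v_k-v_{k-h}\|_P^2 .$$
Then
$$X_k^h/\gamma_k+\gamma_kV_k^h\le C\varrho^2/\gamma_t. \tag{7.1}$$

**i) Partial sums of $H_k$.** By (4.1) at $x^*$ and (4.2) at $v^*$,
$$-\frac{\gamma_k}2\big(\|v_{k-1}-v^*\|_P^2-\|v_k-v^*\|_P^2\big)\le H_k\le\frac{\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2}{2\gamma_k}.$$
The steps are monotone. Summation by parts thus bounds the absolute value of the sum of $H_k$ over any interval in $(t-j,2t]$ by $C\varrho^2/\gamma_t$. A second summation by parts gives
$$\Big|\sum_{k=t+1}^{t'}\frac{H_{k-h}}k\Big|\le\frac{C\varrho^2}{t\gamma_t}\qquad(0\le h<j). \tag{7.2}$$

**ii) Two comparisons for each lag.** Let $t<k\le t'$ and $1\le h<j$. Add (4.1) at time $k$ with $x=x_{k-h}$ to (4.2) at time $k-h$ with $v=v_k$. Then do the same with the two times exchanged. This gives
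$$0\le H_{k-h}-H_k+\gamma_k^{-1}(X_{k-1}^{h-1}-X_k^h)+\gamma_{k-h}(V_k^{h+1}-V_k^h), \tag{7.3}$$
$$0\le H_k-H_{k-h}+\gamma_{k-h}^{-1}(X_k^{h+1}-X_k^h)+\gamma_k(V_{k-1}^{h-1}-V_k^h). \tag{7.4}$$
We combine them with slightly unequal weights. For $0\le h\le j$, let
$$b_h=\frac\alpha4(j-h)(j-3h),\qquad w_{k,h}^\pm=j-h\pm\frac{b_h}k,$$
and let $w^\pm_{k,h}=0$ for $h>j$. The weights are nonnegative because $j\le k/2$. Define
$$E_k=\sum_{h=1}^j\Big(\frac{w^+_{k+1,h+1}}{\gamma_{k+1}}X_k^h+w^-_{k+1,h+1}\gamma_{k+1}V_k^h\Big).$$

Multiply (7.3) by $w^+_{k,h}$ and (7.4) by $w^-_{k,h}$, and sum over $1\le h<j$. Add the nonnegative quantity $w^-_{k,0}X_k^1/\gamma_k+w^+_{k,0}\gamma_kV_k^1$. Since $X^0_{k-1}=V^0_{k-1}=0$, the result is
$$E_k-E_{k-1}\le\frac2k\sum_{h=1}^{j-1}b_h(H_{k-h}-H_k)+\sum_{h=1}^j\big(p_{k,h}X_k^h+q_{k,h}V_k^h\big), \tag{7.5}$$
where
$$p_{k,h}=\Big(\frac{w^+_{k+1,h+1}}{\gamma_{k+1}}-\frac{w^+_{k,h}}{\gamma_k}\Big)+\Big(\frac{w^-_{k,h-1}}{\gamma_{k-h+1}}-\frac{w^-_{k,h}}{\gamma_{k-h}}\Big),$$
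$$q_{k,h}=\big(w^-_{k+1,h+1}\gamma_{k+1}-w^-_{k,h}\gamma_k\big)+\big(w^+_{k,h-1}\gamma_{k-h+1}-w^+_{k,h}\gamma_{k-h}\big).$$

**iii) Cancellation.** Let $1\le h<j$, $\epsilon=1/t+j^2/t^2$ and $b_h'=\alpha(3h/2-j)$. Since $b_{h\pm1}-b_h=\pm b'_h+O(1)$,
$$w^\pm_{k+1,h+1}-w^\pm_{k,h}=-1\pm\frac{b'_h}k+O(\epsilon),\qquad w^\mp_{k,h-1}-w^\mp_{k,h}=1\pm\frac{b'_h}k+O(\epsilon).$$
For $0\le l\le j$ we also have
$$\Big(\frac{\gamma_k}{\gamma_{k-l+1}}\Big)^{\pm1}=1\mp\frac{\alpha l}k+O(\epsilon),\qquad\Big(\frac{\gamma_k}{\gamma_{k-l+1}}\Big)^{\pm1}-\Big(\frac{\gamma_k}{\gamma_{k-l}}\Big)^{\pm1}=\pm\frac\alpha k+O\Big(\frac j{t^2}\Big).$$
Apply the product rule for differences to each bracket in $p_{k,h}$. This gives
$$\gamma_kp_{k,h}=\Big(-1+\frac{b_h'+\alpha(j-h)}k\Big)+\Big(1+\frac{b'_h-\alpha h+\alpha(j-h)}k\Big)+O(\epsilon)=O(\epsilon),$$
because $2b'_h+2\alpha(j-h)-\alpha h=0$. The expansion of $q_{k,h}/\gamma_k$ is the same with both fractions negated, so it is also $O(\epsilon)$. For $h=j$, only the terms with $w^\pm_{k,j-1}=O(1)$ remain, and both quantities are $O(1)$.

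**iv) Summation.** Sum (7.5) over $t<k\le t'$. By (7.2) and $|b_h|\le j^2$, the first sum contributes at most $Cj^3\varrho^2/(t\gamma_t)$. By (7.1) and iii), the second contributes at most $Ct(1+j\epsilon)\varrho^2/\gamma_t$. Hence
$$E_{t'}\le E_t+C\,(t+j^3/t)\,\varrho^2/\gamma_t .$$
Finally, $w^\pm_{k+1,h+1}(\gamma_k/\gamma_{k+1})^{\pm1}=j-h+O(1+j^2/t)$. By (7.1),
$$\Big|E_k-\frac{j^2\Omega_k^2}{2\gamma_k}\Big|\le C\,(j+j^3/t)\,\varrho^2/\gamma_t\qquad(k=t,t').$$
Dividing by $j^2/2$ proves the lemma. ∎

### 7.4. Proof of Lemma 5.1.

The map $\omega\mapsto\operatorname{Re}\omega+\mathrm i\rho_k\operatorname{Im}\omega$ does not increase the distance to $1$, and it multiplies the modulus by a factor in $[\rho_k,1]$. A rotation by $\theta$ moves a point of the unit disc by at most $\theta$. This proves (a).

Put $\epsilon_k=(1-\rho_k)/(1+\rho_k)\in[0,1)$. Then $\tilde\omega_1=e^{\mathrm i\theta}$, and (5.1) becomes
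$$\tilde\omega_k=e^{\mathrm i\theta}\sqrt{\frac{\rho_k}{1-\epsilon_k^2}}\,\Big(\tilde\omega_{k-1}+\epsilon_k\overline{\tilde\omega_{k-1}}\Big).$$
Let $z=e^{2\mathrm i\theta}$, and let $\varphi_k$ be the polynomials of Lemma 2.4 with $a_k=-\epsilon_{k+2}$. Induction on $k\ge1$ gives
$$e^{\mathrm ik\theta}\tilde\omega_k=\sqrt{\gamma_k/\gamma_1}\;z\varphi_{k-1}(z),\qquad e^{\mathrm ik\theta}\overline{\tilde\omega_k}=\sqrt{\gamma_k/\gamma_1}\;\varphi_{k-1}^*(z). \tag{7.6}$$

By Lemma 2.4, the functions $e^{\mathrm ik\theta}\tilde\omega_k$, $1\le k\le N$, are orthogonal on $[0,\pi]$ for the measure $|\tilde\omega_N|^{-2}d\theta$. Their squared norms are $\pi\gamma_k/\gamma_N$. The average of those with $j<k\le2j$ therefore has squared norm at most $\pi\gamma_j/(j\gamma_N)$. On $[0,1/(8j)]$, part (a) gives $|e^{\mathrm ik\theta}\tilde\omega_k-1|\le2k\theta\le1/2$ for these $k$. So the average has modulus at least $1/2$ there, which proves (b).

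By (7.6), $\tilde\omega_k^2/|\tilde\omega_k|^2=z\varphi_{k-1}(z)/\varphi^*_{k-1}(z)$. By Lemma 2.4, this function is analytic on the closed unit disc, and it has modulus $1$ on the circle. As a function of $\theta$, it thus extends analytically to the upper half-plane with modulus at most $1$. Shift the integral in (c) to the two vertical half-lines above the endpoints of $I$. Each contributes at most $\int_0^\infty e^{-\nu y}dy=1/\nu$. ∎

## References.

[1] Y. Zhu and X. Zhang, *Stochastic primal dual fixed point method for composite optimization*, arXiv:2004.09071, 2020.

[2] P. Chen, J. Huang and X. Zhang, *A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration*, Inverse Problems, 29 (2013).

[3] I. Loris and C. Verhoeven, *On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty*, Inverse Problems, 27 (2011).

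[4] P. L. Combettes and J.-C. Pesquet, *Stochastic approximations and perturbations in forward-backward splitting for monotone operators*, Pure Appl. Funct. Anal., 1 (2016).

[5] L. Rosasco, S. Villa and B. C. Vũ, *A first-order stochastic primal-dual algorithm with correction step*, Numer. Funct. Anal. Optim., 38 (2017).

[6] P. Bianchi, W. Hachem and A. Salim, *A fully stochastic primal-dual algorithm*, Optim. Lett., 15 (2021).

[7] R. Zhao and V. Cevher, *Stochastic three-composite convex minimization with a linear operator*, AISTATS, 2018.

[8] D. Boob and M. Khalafi, *Optimal primal-dual algorithm with last iterate convergence guarantees for stochastic convex optimization problems*, arXiv:2410.18513, 2024.

[9] T. Zheng, J. Li and A. M.-C. So, *Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems*, arXiv:2607.11056, 2026.

[10] D. Davis, *Convergence rate analysis of primal-dual splitting schemes*, SIAM J. Optim., 25 (2015).

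[11] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, ICML, 2013.

[12] Z. Liu and Z. Zhou, *Revisiting the last-iterate convergence of stochastic gradient methods*, ICLR, 2024.

[13] K. K. T. Vaidyan, M. P. Friedlander and A. Alacaoglu, *Convergence rate of the last iterate of stochastic proximal algorithms*, arXiv:2602.05489, 2026.

[14] L. Condat and P. Richtárik, *Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent*, arXiv:2611.32428, 2026.

[15] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed., Springer, 1989.

[16] A. Cabot, H. Engler and S. Gadat, *On the long time behavior of second order differential equations with asymptotically small dissipation*, Trans. Amer. Math. Soc., 361 (2009).

[17] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math., 93 (1971).

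[18] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, 1971.

[19] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*, American Mathematical Society, 2005.
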